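# Locating the eigenvalues of quasi P-matrices via a zero-free rhombus

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real matrix is a quasi P-matrix if it is orthogonally similar to a P-matrix. Sun and Qi introduced this class to analyse Newton methods for variational inequalities. By Kellogg's theorem, the eigenvalues of such a matrix avoid a sector around the negative real axis, but the sector closes as the dimension grows. We obtain sectors that depend only on a rank. Let $m$ be the least odd integer not less than $r$. If a P-matrix differs from a positive diagonal matrix by a matrix of rank at most $r$, its eigenvalues satisfy $|\arg\lambda|<\pi-\pi/(2m)$, and this is optimal for odd $r$. If a quasi P-matrix differs from the identity by a matrix of rank at most $r\ge2$, its eigenvalues of modulus one satisfy $|\arg\lambda|<\pi-\pi/m$, and this is optimal for every such $r$. A rotation of one plane in $\Re^n$, $n\ge3$, is a quasi P-matrix exactly when its angle is less than $2\pi/3$, although for any angle below $\pi$ it has the spectrum of a P-matrix when $n$ is large. Positive sums of principal minors guarantee orthogonal similarity to a P-matrix only for $n\le2$, and real similarity only for $n\le3$.

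*Keywords:* Variational inequalities; Quasi P-matrices; Eigenvalue localization

## 1. Introduction

P-matrices, the real matrices whose principal minors are all positive, govern the nonsingularity of Newton equations for problems with box constraints. For a general nonempty closed convex set $X\subseteq\Re^n$ and a continuously differentiable map $F$, the variational inequality problem is equivalent to the equation $x-\Pi_X[x-F(x)]=0$, where $\Pi_X$ is the Euclidean projection. Its Newton matrices are

$$V=I-S+SF'(x), \tag{1.1}$$

where $S$ is a generalized Jacobian of $\Pi_X$ or the Jacobian of a convolution smoothing of $\Pi_X$.

Sun and Qi [10] showed that $S$ is symmetric with eigenvalues in $[0,1]$, so that $USU^{\mathrm T}$ is diagonal for some orthogonal $U$. They called a matrix a *quasi P-matrix* if it is orthogonally similar to a P-matrix, and a *quasi $P_0$-matrix* if it is orthogonally similar to a matrix with nonnegative principal minors. They proved that $V$ is a quasi P-matrix whenever $UF'(x)U^{\mathrm T}$ is a P-matrix [10, Theorems 2.5, 3.8 and 3.9]. Their algorithm uses these classes to ensure that $V+\varepsilon I$ is nonsingular for $\varepsilon>0$. We ask how far this spectral conclusion can be strengthened, and which matrices are out of reach of every change of basis.

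Let $e_k(A)$ be the sum of the principal minors of order $k$ of an $n\times n$ matrix $A$. Every matrix similar to a P-matrix satisfies

$$e_k(A)>0,\qquad k=1,\dots,n. \tag{1.2}$$

Kellogg [7] deduced from (1.2) that all eigenvalues satisfy $|\arg\lambda|<\pi-\pi/n$ when $n\ge2$. Hershkowitz [5] proved that (1.2) characterizes the spectra of P-matrices. For refinements and related sign conditions, see [3,4,6]. These results concern the spectrum alone, and from that point of view a repeated positive eigenvalue is no obstacle. For any $0<\theta<\pi$, the list $e^{\pm\mathrm i\theta},1,\dots,1$ is the spectrum of a P-matrix once it is long enough.

We show that a large *eigenspace* is an obstacle. Throughout, $r\ge1$ is an integer and

$$m:=2\lfloor r/2\rfloor+1 .$$

If $UF'(x)U^{\mathrm T}$ is a P-matrix and $F'(x)-aI$ has rank at most $r$ for some $a>0$, then $V+zI$ is nonsingular for all complex $z$ with $|\arg z|\le\pi/(2m)$. This holds for every $n$ and $X$, and for odd $r$ the angle cannot be increased. If $A$ is a quasi P-matrix and $A-I$ has rank at most $r\ge2$, the possible eigenvalues of modulus one are exactly those with $|\arg\lambda|<\pi-\pi/m$. We know of no earlier bounds of this kind.

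Section 2 collects some preliminaries. In Section 3 we prove that a determinant of low rank which is positive on a cube has no zeros on a product of complex rhombi. Section 4 contains the eigenvalue bounds, two results that need no multiple eigenvalue, and the dimensions in which (1.2) is sufficient. Section 5 states what remains open.

## 2. Preliminaries

Matrices and similarities are real unless stated otherwise. We use the Euclidean and spectral norms, and arguments in $(-\pi,\pi]$. For $t\in\mathbb C^n$ we write $T=\operatorname{diag}(t)$. For standard facts on P-matrices, see [2].

### 2.1. P-matrices and the unit cube

The function $\det(I-T+TA)$ is affine in each $t_j$. Its values at the vertices of $[0,1]^n$ are $1$ and the principal minors of $A$. Hence

$$A\text{ is a P-matrix}\iff \det(I-T+TA)>0\quad\text{for all }t\in[0,1]^n. \tag{2.1}$$

A matrix $R$ of rank at most $r$ can be written as $R_{jk}=v_j^{\mathrm T}u_k$ with $u_j,v_j\in\Re^r$. Define

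$$L(t):=I_r+\sum_{j=1}^n t_ju_jv_j^{\mathrm T}. \tag{2.2}$$

The matrices $I+TR$ and $L(t)$ have the forms $I+BC$ and $I+CB$. They therefore have the same determinant and kernels of the same dimension.

Conversely, if $L_0$ is a nonsingular $r\times r$ matrix, then $R_{jk}:=v_j^{\mathrm T}L_0^{-1}u_k$ defines a matrix of rank at most $r$ with

$$\det(I+TR)=\det\Big(L_0+\sum_j t_ju_jv_j^{\mathrm T}\Big)\Big/\det L_0. \tag{2.3}$$

### 2.2. Sums of principal minors

Let $G_\theta$ be the rotation of $\Re^2$ by the angle $\theta$. Recall that a matrix is nonderogatory if all its complex eigenspaces are one-dimensional. Part (ii) below is essentially Hershkowitz's theorem [5].

**Proposition 2.1.**

(i) *If all eigenvalues of $A$ have positive real part, then $A$ is a quasi P-matrix.*

(ii) *If $A$ is nonderogatory and satisfies* (1.2), *then $A$ is similar to a P-matrix.*

(iii) *The matrix $G_\theta\oplus I_{n-2}$ satisfies* (1.2) *if $n\cos^2(\theta/2)>1$.*

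**Proof.** (i) In the real Schur form of $A$, the diagonal blocks have order one or two, positive trace and positive determinant. Conjugation by $G_{\pi/2}$ exchanges the diagonal entries of a block of order two, so some rotation makes them equal. The block is then a P-matrix. A block triangular matrix whose diagonal blocks are P-matrices is a P-matrix.

(ii) For small $\varepsilon>0$, the matrix $A-\varepsilon I$ satisfies (1.2) and is similar to its companion matrix $C$. A companion matrix has at most one nonzero principal minor of each order $k$, and that minor equals $e_k(C)$. Thus $C$ has nonnegative principal minors, and $C+\varepsilon I$ is a P-matrix.

(iii) Expanding $(x^2+2x\cos\theta+1)(x+1)^{n-2}$ gives

$$e_k=\binom nk\Big[1-\frac{4k(n-k)}{n(n-1)}\sin^2\frac\theta2\Big],$$

and $4k(n-k)\le n^2$. □

## 3. A zero-free rhombus

For an integer $p\ge1$, define

$$\Lambda_p:=\Big\{z\in\mathbb C\ \Big|\ |\operatorname{Im}z|\cot\frac{\pi}{2p}\le\min\{\operatorname{Re}z,\,1-\operatorname{Re}z\}\Big\}.$$

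For $p\ge2$ this is the closed rhombus with vertices $0$, $1$ and $\frac12(1\pm\mathrm i\tan\frac{\pi}{2p})$. For $p=1$ it is a strip. A point $z\ne0,1$ lies in $\Lambda_p$ exactly when $|\arg z|$ and $|\arg(1-z)|$ are both at most $\pi/(2p)$.

### 3.1. Convex sets attached to a complex null vector

Suppose that $I+R$ is a P-matrix, that $R$ has rank at most $r$, and that $L$ is given by (2.2). Fix $t\in\Lambda_p^n$. For $\zeta\in\mathbb C^r$, define

$$Z(\zeta):=\{L(s)\operatorname{Re}\zeta\mid s\in[0,1]^n\},\qquad
I_j(\zeta):=\{\operatorname{Re}[(s-t_j)v_j^{\mathrm T}\zeta]\mid s\in[0,1]\}.$$

The set $Z(\zeta)\subset\Re^r$ is compact and convex and contains $\operatorname{Re}\zeta$. Each $I_j(\zeta)$ is a compact interval.

**Lemma 3.1.** *Suppose that $L(t)\zeta=0$ and $\zeta\ne0$. Then*

(i) *$0\notin Z(\zeta)$ and $Z(\zeta)=\sum_j I_j(\zeta)u_j$;*

(ii) *if finitely many angles $\varphi_\nu$ have pairwise distances at most $\pi-\pi/p$ modulo $2\pi$, then for each $j$ the intervals $I_j(e^{\mathrm i\varphi_\nu}\zeta)$ have a common point.*

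**Proof.** (i) By (2.1), $L(s)$ is nonsingular for $s\in[0,1]^n$. If $\operatorname{Re}\zeta=0$, then $L(t)$ annihilates the nonzero real vector $\operatorname{Im}\zeta$, and so does $L(\operatorname{Re}t)$. This is impossible because $\operatorname{Re}t\in[0,1]^n$. Hence $\operatorname{Re}\zeta\neq0$ and $0\notin Z(\zeta)$. For real $s$,

$$L(s)\operatorname{Re}\zeta=\operatorname{Re}\big[(L(s)-L(t))\zeta\big]=\sum_j\operatorname{Re}[(s_j-t_j)v_j^{\mathrm T}\zeta]\,u_j,$$

which gives the second assertion.

(ii) Let $\delta\equiv\varphi_\nu-\varphi_{\nu'}\pmod{2\pi}$ with $|\delta|\le\pi-\pi/p$. Put $x:=\tan(\delta/2)$ and $h:=\operatorname{Im}t_j$. Since $|x|\le\cot(\pi/(2p))$, both

$$s:=\operatorname{Re}t_j-hx\quad\text{and}\quad s':=\operatorname{Re}t_j+hx$$

lie in $[0,1]$. Moreover,

$$(s-t_j)e^{\mathrm i\delta}=-\mathrm ih(1-\mathrm ix)e^{\mathrm i\delta}=-\mathrm ih(1+\mathrm ix)=s'-t_j .$$

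Multiplying by $e^{\mathrm i\varphi_{\nu'}}v_j^{\mathrm T}\zeta$ and taking real parts shows that any two of the intervals meet. The largest of their left endpoints therefore belongs to all of them. □

### 3.2. Nonsingularity

**Theorem 3.2.** *Suppose that $I+R$ is a P-matrix and that $R$ has rank at most $r$. Then $I+TR$ is nonsingular for every $t\in\Lambda_m^n$.*

**Proof.** Suppose that $L(t)\zeta=0$ with $\zeta\ne0$. For real $\varphi$, let $y(\varphi)$ be the point of least norm in $Z(e^{\mathrm i\varphi}\zeta)$. These convex sets vary continuously in the Hausdorff metric, so $y$ is continuous. Also $y(\varphi+\pi)=-y(\varphi)$. By Lemma 3.1(i),

$$y(\varphi)^{\mathrm T}z\ge\|y(\varphi)\|^2>0\quad\text{for all }z\in Z(e^{\mathrm i\varphi}\zeta). \tag{3.1}$$

Since $r\le m$, we may regard $y(\varphi)$ as a vector of $\Re^m$. Since $m$ is odd, the determinant of the vectors

$$y(\varphi+\nu\pi/m),\qquad \nu=0,\dots,m-1,$$

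is multiplied by $-1$ when $\varphi$ increases by $\pi$. Hence these vectors are linearly dependent for some $\varphi$. Add $\pi$ to each angle whose coefficient in the dependence is negative. We obtain angles $\varphi_\nu$ and numbers $c_\nu\ge0$, not all zero, such that

$$\sum_\nu c_\nu y(\varphi_\nu)=0. \tag{3.2}$$

The difference of any two of these angles is a multiple of $\pi/m$ but not of $\pi$. Their distance modulo $2\pi$ is thus at most $\pi-\pi/m$. By Lemma 3.1, the sets $Z(e^{\mathrm i\varphi_\nu}\zeta)$ have a common point $z$. Taking the inner product of (3.2) with $z$ contradicts (3.1). □

The existence of such angles for a continuous odd map is the Borsuk–Ulam theorem for the circle of Adams, Bush and Frick [1]. We have included its short proof.

The next theorem gives a region that does not shrink with $r$, provided that the kernel is as large as possible.

**Theorem 3.3.** *Suppose that $I+R$ is a P-matrix, that $R$ has rank at most $r$, and that $t\in\Lambda_3^n$. Then the kernel of $I+TR$ has complex dimension less than $r/2$.*

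**Proof.** Let $\mathcal K:=\ker L(t)$ have complex dimension $k$. By Lemma 3.1(i), the real linear map $\operatorname{Re}:\mathcal K\to\Re^r$ is injective, so $2k\le r$. Suppose that $2k=r$. Then this map is an isomorphism.

Let $\omega:=e^{2\pi\mathrm i/3}$ and let $\zeta$ range over the unit sphere of $\mathcal K$. Let $c_j(\zeta)$ be the largest left endpoint of $I_j(\zeta)$, $I_j(\omega\zeta)$ and $I_j(\omega^2\zeta)$, and define

$$g(\zeta):=\sum_j c_j(\zeta)u_j .$$

Then $g$ is continuous and $g(\omega\zeta)=g(\zeta)$. By Lemma 3.1 with $p=3$, we have $g(\zeta)\in Z(\zeta)$. The segment from $g(\zeta)$ to $\operatorname{Re}\zeta$ lies in $Z(\zeta)$ and so misses the origin. Hence $g/\|g\|$, a map between spheres of dimension $2k-1$, has degree $\pm1$.

On the other hand, $g/\|g\|$ factors through the threefold covering of the orientable lens space $S^{2k-1}/\mathbb Z_3$. Its degree is therefore divisible by $3$, a contradiction. □

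### 3.3. Sharpness

For $a,b\in\mathbb C^r$, let $K(a,b)$ be the sum of $\operatorname{diag}(a)$ and the matrix with entries $b_j$ at $(j,j+1)$, $j<r$, and $(-1)^{r-1}b_r$ at $(r,1)$. Each variable multiplies a matrix of rank one, and

$$\det K(a,b)=a_1\cdots a_r+b_1\cdots b_r. \tag{3.3}$$

For $z\in\mathbb C$, put $\varepsilon(z):=|\operatorname{Im}z|\cot(\pi/(2r))-\operatorname{Re}z$. The number $z+\varepsilon(z)$ is zero or has argument $\pm\pi/(2r)$. Thus

$$(z+\varepsilon(z))^r+(\bar z+\varepsilon(z))^r=0. \tag{3.4}$$

**Proposition 3.4.** *For every $z\notin\Lambda_r$ there are a P-matrix $I+R$ of order $2r$, with $\operatorname{rank}R\le r$, and a point $t\in\{z,\bar z\}^{2r}$ such that $I+TR$ is singular. Hence, for odd $r$, the set $\Lambda_m$ is the largest set closed under conjugation for which Theorem* 3.2 *holds.*

**Proof.** Either $\varepsilon(z)>0$ or $\varepsilon(1-z)>0$. In the first case take $a_j=\varepsilon(z)+t_j$ and $b_j=\varepsilon(z)+t_{r+j}$. Then (3.3) is positive on the cube, and (2.1) and (2.3) give a P-matrix $I+R$. By (3.4), the determinant vanishes at $t_j=z$, $t_{r+j}=\bar z$. In the second case use $\varepsilon(1-z)$ and replace each variable $t_j$ by $1-t_j$. □

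Theorem 3.2 also compares the real and complex structured singular values of a real matrix $Y$. Let $1/\mu_{\Re}(Y)$ be the least norm of a real diagonal $\Delta$ with $\det(I-\Delta Y)=0$, where $\mu_\Re(Y)=0$ if there is none. Define $\mu_{\mathbb C}(Y)$ in the same way with complex $\Delta$. Comparisons with a factor proportional to the order of $Y$ follow from Rump [9].

**Corollary 3.5.** *If $Y$ has rank at most $r$, then $\mu_{\mathbb C}(Y)\sin(\pi/(2m))\le\mu_\Re(Y)$. For odd $r$ the constant is optimal.*

**Proof.** By homogeneity it suffices to show that $\mu_\Re(Y)<1$ implies $\mu_{\mathbb C}(Y)\sin(\pi/(2m))<1$. With $R:=-2Y(I+Y)^{-1}$ we have

$$I-(2T-I)Y=(I+TR)(I+Y),$$

so $I+R$ is a P-matrix by (2.1). The disc $|2z-1|\le\sin(\pi/(2m))$ lies in $\Lambda_m$, and Theorem 3.2 applies.

For optimality, take $a_j=1-\Delta_{jj}$ and $b_j=1-\Delta_{r+j,r+j}$. By (2.3), the determinant (3.3) equals $2\det(I-\Delta Y)$ for some $Y$ of rank at most $r$, and $\mu_\Re(Y)=1$. With $\beta:=\pi/(2r)$, it vanishes at $a_j=\bar b_j=e^{\mathrm i\beta}\cos\beta$, where $\|\Delta\|=\sin\beta$. □

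## 4. Quasi P-matrices and their eigenvalues

### 4.1. Newton matrices

**Theorem 4.1.** *Suppose that $A$ is a P-matrix and that $\operatorname{rank}(A-D)\le r$ for some positive diagonal matrix $D$. Then every eigenvalue of $A$ satisfies*

$$|\arg\lambda|<\pi-\frac{\pi}{2m}. \tag{4.1}$$

*Every angle in $(0,\pi-\pi/(2r))$ is the argument of an eigenvalue of such a matrix of order $2r$.*

**Proof.** Write $A=D(I+R)$ with $D=\operatorname{diag}(d_j)$. Then $I+R$ is a P-matrix and $\operatorname{rank}R\le r$. For $z\notin(-\infty,0]$,

$$A+zI=(D+zI)(I+TR),\qquad t_j:=\frac{d_j}{d_j+z}. \tag{4.2}$$

Since $\arg(d_j+z)$ lies between $0$ and $\arg z$, both $|\arg t_j|$ and $|\arg(1-t_j)|$ are at most $|\arg z|$. By Theorem 3.2, $A+zI$ is nonsingular when $|\arg z|\le\pi/(2m)$. As $A$ itself is nonsingular, (4.1) follows.

Now let $z=e^{\mathrm i\alpha}$ with $\pi/(2r)<\alpha<\pi$. For small $d>0$, the number $w:=d/(d+z)$ satisfies $\varepsilon(w)>0$. In (3.3) take

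$$a_j=\varepsilon(w)+t_j,\qquad b_j=\varepsilon(w)+1-t_{r+j},$$

and let $I+R$ be the P-matrix given by (2.3). Put $D:=dI_r\oplus d^{-1}I_r$ and $A:=D(I+R)$. In (4.2) we have $t_j=w$ and $1-t_{r+j}=\bar w$ for $j\le r$. By (3.4), $-z$ is an eigenvalue of $A$, and so is $-\bar z=e^{\mathrm i(\pi-\alpha)}$. □

**Corollary 4.2.** *Let $V$ be given by* (1.1). *Suppose that $U$ is orthogonal, that $\Sigma:=USU^{\mathrm T}$ is diagonal with entries in $[0,1]$, and that $UF'(x)U^{\mathrm T}$ is a P-matrix. If $\operatorname{rank}(F'(x)-aI)\le r$ for some $a>0$, then the eigenvalues of $V$ satisfy* (4.1). *For odd $r$ this bound cannot be improved, even for linear $F$ and $X=\Re^{2r}_+$.*

**Proof.** By (2.1), $UVU^{\mathrm T}$ is a P-matrix. It differs from the positive diagonal matrix $I-\Sigma+a\Sigma$ by a matrix of rank at most $r$, so Theorem 4.1 applies.

Conversely, take $A$ and $D$ from the second part of Theorem 4.1, scaled so that $\|D\|\le1$. Then $S:=D$ belongs to Clarke's generalized Jacobian $\partial\Pi_X(0)$. The map $F(x):=aD^{-1}Ax$ satisfies the assumptions at $x=0$ with $U=I$, and $V/a=A+(I-D)/a\to A$ as $a\to\infty$. □

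### 4.2. Large eigenspaces

When $D$ is a multiple of the identity, the rank assumption is invariant under similarity. The results of this subsection therefore apply to quasi P-matrices.

**Theorem 4.3.** *Let $r\ge2$ and $a>0$.*

(i) *Suppose that $A$ is similar to a P-matrix and that $\operatorname{rank}(A-aI)\le r$. Then all eigenvalues of $A$ satisfy* (4.1), *and those of modulus $a$ satisfy*

$$|\arg\lambda|<\pi-\frac\pi m. \tag{4.3}$$

(ii) *For every $n\ge m$ and $0\le\theta<\pi-\pi/m$, there is an orthogonal P-matrix $A$ of order $n$, with $\operatorname{rank}(A-I)\le r$, that has the eigenvalue $e^{\mathrm i\theta}$.*

**Proof.** (i) We may assume that $A$ is a P-matrix and that $a=1$. Theorem 4.1 gives (4.1). If $e^{\mathrm i\theta}\ne1$ is an eigenvalue, then $I+\tau(A-I)$ is singular for

$$\tau:=\frac1{1-e^{\mathrm i\theta}}=\frac12\Big(1+\mathrm i\cot\frac\theta2\Big).$$

This point lies in $\Lambda_m$ when $\pi-\pi/m\le|\theta|\le\pi$. Theorem 3.2 therefore gives (4.3).

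(ii) Let $C$ be the cyclic permutation matrix of order $m$, and define

$$A_s:=(C+sI)(I+sC)^{-1},\qquad 0\le s\le1 .$$

Since $m$ is odd, $\det(I+sC)=1+s^m>0$. Each $A_s$ is orthogonal and fixes the vector of ones, so $\operatorname{rank}(A_s-I)\le m-1\le r$. For $s>0$ and $t\in[0,1]^m$,

$$(I-T+TA_s)(I+sC)=D_1+D_2C,$$

where $D_1:=I-T+sT$ and $D_2:=s(I-T)+T$ are positive diagonal matrices. The determinant of the right side is $\det D_1+\det D_2>0$. Thus $A_s$ is a P-matrix for $s>0$.

As $s$ goes from $0$ to $1$, the eigenvalue $e^{\mathrm i(\pi-\pi/m)}$ of $C$ moves continuously along the upper unit semicircle to $1$. So $A_s\oplus I_{n-m}$ has the required properties for some $s>0$. □

When there are only three eigenvalues and the matrix is diagonalizable, no bound on the rank is needed.

**Theorem 4.4.** *Suppose that $A$ is similar to a P-matrix, that $\lambda$ is a nonreal eigenvalue of $A$, and that*

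$$(A-aI)(A-\lambda I)(A-\bar\lambda I)=0$$

*for some $a>0$. Then $|\arg\lambda|<5\pi/6$. If $|\lambda|=a$, then $|\arg\lambda|<2\pi/3$. In particular, the identity is the only P-matrix with $A^3=I$.*

**Proof.** Assume that $A$ is a P-matrix. It is diagonalizable over $\mathbb C$. If $\lambda$ has multiplicity $k$, then $R:=A/a-I$ has rank $2k$, and $I+\tau R$ has a kernel of dimension $k$ for $\tau:=a/(a-\lambda)$. By Theorem 3.3, $\tau\notin\Lambda_3$. The two bounds now follow from the computations in Theorems 4.1 and 4.3 with $m=3$. Finally, if $A^3=I$ and $A\ne I$, the second bound is violated by $\lambda=e^{2\pi\mathrm i/3}$ with $a=1$. □

**Corollary 4.5.** *Let $0\le\theta\le\pi$ and $l\ge k\ge1$. Let $Q$ be the direct sum of $k$ copies of $G_\theta$ and of $I_l$. The following are equivalent:*

(i) *$Q$ is a quasi P-matrix;*

(ii) *$Q$ is similar to a P-matrix;*

(iii) *$\theta<2\pi/3$.*

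**Proof.** Clearly (i) implies (ii). A P-matrix has no negative eigenvalue, so (ii) implies (iii) by Theorem 4.4. If (iii) holds with $\theta>0$, Theorem 4.3(ii) gives an orthogonal P-matrix of order three with eigenvalues $e^{\pm\mathrm i\theta}$ and $1$. It is orthogonally similar to $G_\theta\oplus1$, and taking direct sums proves (i). The case $\theta=0$ is trivial. □

P-matrices are exactly the matrices whose linear complementarity problems are all uniquely solvable [2]. Thus, for $\theta\ge2\pi/3$, there is no rotated orthant $X$ on which the problem with $F(x)=Qx+q$ has a unique solution for every $q$, however large $l$ may be.

### 4.3. Obstructions without multiple eigenvalues

By Proposition 2.1(ii), a matrix that satisfies (1.2) becomes similar to a P-matrix after an arbitrarily small perturbation. For orthogonal similarity the obstruction persists, in a ball whose radius does not depend on $n$.

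**Theorem 4.6.** *Let $n\ge3$, $2\pi/3<\theta\le\pi$ and $\kappa:=\frac1{12}-\frac14\cot^2\frac\theta2$. Every quasi $P_0$-matrix has distance at least $\kappa/(1+\kappa)$ from $G_\theta\oplus I_{n-2}$.*

**Proof.** Otherwise some matrix

$$A=I+N(G_\theta-I)N^{\mathrm T}+E$$

has nonnegative principal minors, where $N$ has two orthonormal columns and $\|E\|<\kappa/(1+\kappa)$. Put $J:=G_{\pi/2}$ and $c:=\frac12\cot\frac\theta2$, so that $(G_\theta-I)^{-1}=-\frac12I-cJ$. For $t\in\{0,1\}^n$,

$$\det(I-T+TA)=\det(I+TE)\,\det(G_\theta-I)\,\det(H-cJ+\Delta), \tag{4.4}$$

where

$$H:=N^{\mathrm T}TN-\tfrac12I,\qquad \Delta:=N^{\mathrm T}[(I+TE)^{-1}-I]TN .$$

Here $H$ is symmetric, $\|H\|\le\frac12$ and $\|\Delta\|<\kappa$. The first two factors on the right of (4.4) are positive, and $\det(H-cJ)=\det H+c^2$.

The identity (4.4) also holds with $E=0$ and the angle $2\pi/3$. By Corollary 4.5, that matrix is not a P-matrix. Hence $\det H+\frac1{12}\le0$ for some $t\in\{0,1\}^n$. For this $t$ and the given $\theta$, we have $\det(H-cJ)\le-\kappa$ and $\|H-cJ\|\le1$. The least singular value of $H-cJ$ is therefore at least $\kappa$, and $\det(H-cJ+\Delta)<0$. By (4.4), $A$ has a negative principal minor, a contradiction. □

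The identity block can even be replaced by an arbitrary monotone block, at the cost of a much weaker constant.

**Theorem 4.7.** *Suppose that $B\oplus H$ is a quasi P-matrix, where $B$ is normal of order $k$ and $H+H^{\mathrm T}$ is positive semidefinite. Then every eigenvalue of $B$ satisfies*

$$\tan\big(\tfrac12|\arg\lambda|\big)\le2^{12k^2}.$$

*In particular, this bound holds for all eigenvalues of a normal quasi P-matrix with at most $k$ eigenvalues in the open left half-plane, counted with multiplicity.*

**Proof.** Put $\gamma:=5^{-k}/4$. We first claim that, for any matrix $N$ with $j\le k$ orthonormal columns, there is a real diagonal $T_0$ such that $\|T_0\|\le1$ and $N^{\mathrm T}T_0N$ has negative determinant and least singular value at least $\gamma$.

Let $w_\nu^{\mathrm T}$ be the nonzero rows of $N$, so that $\sum_\nu w_\nu w_\nu^{\mathrm T}=I_j$. Cover the unit sphere of $\Re^j$ by at most $5^j$ balls of radius $\frac12$ centred on it. For one of these balls, the set $\mathcal I$ of indices with $w_\nu/\|w_\nu\|$ in the ball satisfies

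$$p:=\sum_{\nu\in\mathcal I}\|w_\nu\|^2\ge5^{-k}.$$

The centre $\xi$ satisfies $\xi^{\mathrm T}w_\nu\ge\frac78\|w_\nu\|$ for $\nu\in\mathcal I$. Hence $\sum_{\mathcal I}w_\nu w_\nu^{\mathrm T}$ has one eigenvalue in $[3p/4,1]$ and all others in $[0,p/4]$. The matrix $T_0:=\frac p2I-\operatorname{diag}(\mathbf 1_{\mathcal I})$ proves the claim.

Now scale so that $|\lambda|=1$, and let $A$ be a P-matrix orthogonally similar to $B\oplus H$. As in [8], we pass to the Cayley transform $Y:=(A-I)(A+I)^{-1}$. Since $(I-TY)(A+I)=I+T+(I-T)A$, (2.1) gives

$$\det(I-TY)>0\quad\text{for all }t\in[-1,1]^n. \tag{4.5}$$

The Cayley transform of $H$ has norm at most one, and that of $B$ is normal. Let $\sigma_1\ge\dots\ge\sigma_k$ be the numbers $\max\{1,|\mu|\}$, where $\mu$ runs over the eigenvalues of the latter, and put $\sigma_{k+1}:=1$. Then $\sigma_1\ge\tan(\frac12|\arg\lambda|)$.

Suppose that $\sigma_j>8\gamma^{-2}\sigma_{j+1}$ for some $j\le k$. Splitting off the $j$ eigenvalues of largest modulus gives $Y=NY_1N^{\mathrm T}+C$, where $N$ has $j$ real orthonormal columns, $\|Y_1^{-1}\|=1/\sigma_j$ and $\|C\|\le\sigma_{j+1}$. Let $s:=\gamma/(4\sigma_{j+1})$. For $t\in[-1,1]^n$,

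$$\det(I-sTY)=\det(I-sTC)\,\det(-sY_1)\,\det(N^{\mathrm T}TN+\Delta),$$

where

$$\Delta:=N^{\mathrm T}[(I-sTC)^{-1}-I]TN-(sY_1)^{-1},\qquad\|\Delta\|\le\frac\gamma3+\frac\gamma2<\gamma .$$

The first factor is positive and the second is a nonzero constant. The choices $T=I$ and $T=T_0$ thus give opposite signs, contrary to (4.5). Hence $\sigma_1\le(8\gamma^{-2})^k\le2^{12k^2}$.

For the last assertion, let $B$ be the part of the normal matrix that belongs to the open left half-plane. □

Theorem 4.7 fails for ordinary similarity. By Proposition 2.1, for any $0<\theta<\pi$, the matrix $G_\theta\oplus H$ is similar to a P-matrix if $H$ is diagonal, of large order, and has distinct entries close enough to one.

### 4.4. When positive sums suffice

**Theorem 4.8.**

(i) *All $n\times n$ matrices satisfying* (1.2) *are quasi P-matrices if and only if $n\le2$.*

(ii) *All of them are similar to P-matrices if and only if $n\le3$.*

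**Proof.** For $n\le2$, Proposition 2.1(i) applies. For $n=3$, a matrix satisfying (1.2) is either nonderogatory or has only real eigenvalues, which must be positive. It is similar to a P-matrix by Proposition 2.1. It remains to give counterexamples.

For $n\ge5$, take $G_{2\pi/3}\oplus I_{n-2}$ and use Proposition 2.1(iii) and Corollary 4.5.

For $n=4$, take $B\oplus I_2$, where $B$ has order two, trace $-7/4$ and determinant $11/4$. Then $(e_1,e_2,e_3,e_4)=\frac14(1,1,15,11)$. Suppose that this matrix is similar to a P-matrix $A$. Then $R:=A-I$ has rank two, and its principal minors of order two are

$$\rho_{jk}=(A_{jj}A_{kk}-A_{jk}A_{kj})-A_{jj}-A_{kk}+1\in(\tfrac34,\tfrac54).$$

In the notation of (2.2), the Cauchy–Binet formula gives

$$q(s):=\det\sum_j s_ju_jv_j^{\mathrm T}=\sum_{j<k}\rho_{jk}s_js_k .$$

On the three-dimensional space $\sum_j s_j=0$, we have $2q(s)\le-\|s\|^2+\frac34\|s\|^2$. So $q$ is negative definite there. This is impossible, because the determinant is a quadratic form of signature $(2,2)$ on the matrices of order two.

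For $n=3$, let

$$A_0:=\begin{pmatrix}1&0&0\\0&0&-1\\0&1&-1\end{pmatrix},$$

which has $e_1=e_2=0$ and $e_3=1$. Suppose that $W:=UA_0U^{\mathrm T}$ has nonnegative principal minors for some orthogonal $U$. Then $W_{jj}=0$ and $W_{jk}W_{kj}=0$ for all $j,k$. Since $\det W=1$, the matrix $W$ is a weighted cyclic permutation, and so $\operatorname{tr}(W^{\mathrm T}W^2)=0$. But $\operatorname{tr}(A_0^{\mathrm T}A_0^2)=-1$. Thus $A_0$ is not a quasi $P_0$-matrix.

The quasi $P_0$-matrices form a closed set because the orthogonal group is compact. Hence $A_0+\varepsilon I$ is not one for small $\varepsilon>0$. It satisfies (1.2), since $\det(xI+A_0+\varepsilon I)=(x+\varepsilon)^3+1$. □

## 5. Concluding remarks

The quasi P-property restricts eigenspaces as well as eigenvalues. For low-rank perturbations of a positive multiple of the identity, it yields a sector of nonsingularity that is independent of the dimension, which (1.2) cannot provide.

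We have not characterized all quasi P-matrices, and three constants remain undetermined. For even $r$, Theorem 4.1 places the optimal bound between $\pi-\pi/(2r)$ and $\pi-\pi/(2r+2)$. We do not know whether (4.3) also holds for eigenvalues with $|\lambda|\ne a$. The bound in Theorem 4.7 has not been optimized.

Theorems 4.3 and 4.4 suggest a further question: does Kellogg's bound hold with $n$ replaced by the degree $d\ge2$ of the minimal polynomial?
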